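# A TELESCOPING PROOF OF THE REGRET BOUND FOR GLR-RESTARTED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Known-Subspace Rate Ladder for Streaming Low-Rank Regression with Fast Coefficient Drift* concerns clipped least squares restarted by a generalized likelihood ratio (GLR) test. It gives expected regret $O(\sqrt T\log T)$ under $\Theta(\sqrt T)$ well-spaced jumps, and its proof shows that every jump is detected quickly. We give a shorter proof that never shows that any jump is detected. On noiseless responses, the GLR statistic telescopes into a sum of squared one-step prediction errors. A test that stays silent therefore bounds the regret caused by stale samples. The argument needs one central $\chi^2$ union bound and three elementary facts about least squares, and it recovers the theorem with its explicit constants. It also removes the assumptions on spacing and jump size, and lowers the dependence on the condition number in the jump-size-free bound from $\kappa^3$ to $\kappa$.

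## 1 INTRODUCTION

A detect-and-restart learner pays for fitting a new model after each restart, and for predicting from stale samples after each change. The second cost is usually bounded by a detection delay times a loss per round. Anonymous (2026), cited below as RL, follows this route for streaming regression. Bounding the delay requires a lower bound on the power of the test. That in turn requires well-conditioned Gram matrices on all long intervals, and a long clean stretch of data before each jump, so the previous jump must already have been detected. None of this is needed to bound the regret.

**Contributions.** We analyze the learner of RL without modifying it.

1. **A simpler proof at full strength.** We prove RL's Theorem 4, restated as Theorem 2, with its constants and for every threshold and scan cadence that it allows. No lemma of RL is assumed.
2. **A stronger bound from the same argument.** Theorem 3 holds for every bounded coefficient path with $K$ changes, however small or close together. By Corollary 4, each change costs $O(\kappa\sigma^2r\log T+LA_{\max}^2(r+\Delta_c))$.

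**Main technical ideas.** Evaluate the GLR statistic on the noiseless responses, splitting the window just after the latest change. The right part is fitted exactly, so the statistic is the growth of the window's residual sum of squares since the split. Each round adds the squared prediction error of the noiseless fit, divided by a leverage factor that is rarely above 2. These errors measure the bias part of the regret. While the test is silent, their sum is at most a constant times $\sigma^2$ times the threshold. The contents of the left part play no role, so missed changes do no harm. Table 1 compares the two proofs.

Table 1: Ingredients of the two proofs.

| Ingredient | RL, Theorem 4 | Here |
|---|---|---|
| Central $\chi^2$ union bound | yes | yes |
| Fresh samples after a restart | yes | yes |
| Inverse-Wishart or inverse-$\chi^2$ moments | first | first two |
| Gordon's inequality and a uniform Gram-matrix event | yes | no |
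| Two-sample noncentrality formula and its matrix lower bound | yes | no |
| Noncentral $\chi^2$ lower tail | yes | no |
| Detection delays, carried from one jump to the next | yes | no |
| One-step update of the residual sum of squares | no | yes |

**Notation.** We write $x\wedge x'=\min\{x,x'\}$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Our $K$ and $\Sigma$ are RL's $K_T$ and $\Sigma_z$.

## 2 RELATED WORK

**Regret through detection delay.** To our knowledge, the only earlier proof of Theorem 2 is RL's. We keep three of its ideas: the projector form of the statistic with a union bound over triples, the separation of the fit into bias and noise, and the treatment of restarts as stopping times (its "ghost" estimator). Madhusudanarao & Singh (2026) also argue through delays, for self-tuning control under gap and dwell-time conditions.

**Regret without detectability.** The closest work in spirit is Gafni et al. (2026). They track a directly observed mean with regret $O((K+1)\log T)$ and assume nothing about spacing or jump size. They compare the scan statistic with its noiseless counterpart and show that a change can go undetected only while its cost is small. We use the same principle. Their proof runs through five lemmas and a bound on how missed changes weaken later tests. As RL notes, their result transfers to isotropic regression through a different learner, so it does not give Theorem 2. Earlier, Baby & Wang (2019) used a restart rule to control the error of online averaging on sequences of bounded variation. Huang & Wang (2023) select windows by comparing bias with stochastic error, with guarantees that are optimal up to logarithmic factors.

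**Recursive residuals.** The update formula for the residual sum of squares is classical, and underlies the stability tests of Brown et al. (1975). Summing it to relate online and batch losses is standard in predictive least squares (Wei, 1992) and online ridge regression (Azoury & Warmuth, 2001; Zhdanov & Kalnishkan, 2013). Our contribution is to apply it to the noiseless GLR statistic, where it replaces the analysis of the test's power.

## 3 PROBLEM SETTING

**Model.** In RL's known-subspace model the optimum is $Ua_t$ for a known orthonormal $U\in\mathbb R^{d\times r}$, and the learner uses the covariate $x_t$ only through $z_t=U^\top x_t$. Thus, for $t=1,\dots,T$,

$$y_t=f_t+\varepsilon_t,\qquad f_t=z_t^\top a_t,\qquad z_t\sim\mathcal N(0,\Sigma),\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2),$$

with all $z_t$ and $\varepsilon_t$ independent. Here $\mu I_r\preceq\Sigma\preceq LI_r$ and $\kappa=L/\mu$. The path $(a_t)$ is deterministic and $\|a_t\|\le A_{\max}$. It changes at rounds $\tau_1<\dots<\tau_K$, which cut the horizon into $K+1$ *segments*.

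**Regret.** The prediction $\hat a_t$ depends on the rounds before $t$, which generate the $\sigma$-field $\mathcal F_{t-1}$. Set

$$\ell_t=\tfrac12\|\hat a_t-a_t\|_\Sigma^2,\qquad \mathrm{Reg}_T=\sum_{t=1}^T\ell_t,\qquad B=2LA_{\max}^2 .$$

Any prediction with $\|\hat a_t\|\le A_{\max}$ has $\ell_t\le B$.

**Least squares.** For a response sequence $v$, let $\mathrm{RSS}_{s:t}(v)=\min_a\sum_{i=s}^t(v_i-z_i^\top a)^2$, which is zero on an empty interval. On intervals with at least $r$ rounds the design has rank $r$ almost surely. The minimizer $\mathrm{OLS}_{s:t}(v)$ is then unique and linear in $v$. Call a triple of rounds $(s,\tau,t)$ *admissible* if $s+r+1\le\tau\le t-r$, and put

$$Q_{s,\tau,t}(v)=\mathrm{RSS}_{s:t}(v)-\mathrm{RSS}_{s:\tau-1}(v)-\mathrm{RSS}_{\tau:t}(v).$$

The GLR statistic is $Q_{s,\tau,t}(y)/(2\sigma^2)$.

## 4 ADAPTIVE ESTIMATION WITHOUT DELAY ANALYSIS

### 4.1 Algorithm: Clipped OLS with GLR Restarts

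**Definition 1** (The learner of RL, Definition 3). *Let $u=\log(8T^5)$ and $h_{\min}=\frac12(r+2\sqrt{ru}+2u)$. Fix $c_h\ge11/2$, a threshold $h_{\min}\le h\le c_hr\log(2T^3)$ and an integer cadence $1\le\Delta_c\le\lceil r\log T\rceil$. Start with $s_1=1$. At round $t$, with window start $s=s_t$:*

1. ***Predict.*** *If $t-s\ge r+2$, let $\hat a_t$ be the Euclidean projection of $\mathrm{OLS}_{s:t-1}(y)$ onto the ball of radius $A_{\max}$. Otherwise let $\hat a_t=0$.*
2. ***Test.*** *Every $\Delta_c$-th round is a scan round. If $t$ is a scan round and $Q_{s,\tau,t}(y)\ge2\sigma^2h$ for some admissible $(s,\tau,t)$, restart by setting $s_{t+1}=t+1$. Otherwise keep $s_{t+1}=s$.*

A *run* is a maximal interval of rounds with the same window start. We use only that any $\Delta_c$ consecutive rounds of a run include a scan round, so the scan clock may or may not be reset at a restart.

### 4.2 Regret Bounds

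**Theorem 2** (RL, Theorem 4). *Let $C_D\ge8(16c_h+70)$ and*

$$n_0=200(r+\log T),\qquad D=C_D\Big(n_0+\frac{r\sigma^2\log T}{\mu\Delta_0^2}\Big).$$

*Suppose that every jump has size at least $\Delta_0$ and every segment has at least $n_0+2(D+\Delta_c)$ rounds. Then the learner of Definition 1 satisfies*

$$\begin{aligned}\mathbb E[\mathrm{Reg}_T]\le{}&4LA_{\max}^2K(D+\Delta_c)+2(K+1)\kappa\sigma^2r\log\frac{eT}{(K+1)n_0}\\&+2(K+1)LA_{\max}^2n_0+2LA_{\max}^2.\end{aligned}\tag{1}$$

*For $K=\Theta(\sqrt T)$ this is $O\big((\kappa\sigma^2\rho_D+LA_{\max}^2)\,r\sqrt T\log T\big)$, where $\rho_D=A_{\max}^2/\Delta_0^2$.*

The constants are RL's, except that RL writes the last term as $O(LA_{\max}^2)$. We obtain (1) by choosing $m$ in the next theorem. This parameter belongs to the analysis and is not an input of the learner.

**Theorem 3** (Arbitrary change paths). *For every path with $K$ changes and every integer $m$ with $r+3\le m\le T$, the learner of Definition 1 satisfies*

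$$\mathbb E[\mathrm{Reg}_T]\le\underbrace{K\big[16\kappa\sigma^2(h+h_{\min})+2B(\Delta_c+2r)\big]}_{\text{stale samples}}+\underbrace{(K+1)\Big[4Bm+\kappa\sigma^2r\log\frac Tm\Big]}_{\text{refitting}}+B.\tag{2}$$

Section A proves Theorem 3. Section B substitutes constants to obtain Theorem 2 and the following corollary.

**Corollary 4** (Jump-size-free bound). *For $T\ge r+3$ and every path with $K$ changes,*

$$\mathbb E[\mathrm{Reg}_T]\le C(K+1)\big(\kappa\sigma^2r\log T+LA_{\max}^2(r+\Delta_c)\big),$$

*where $C$ depends only on $c_h$.*

The jump-size-free bound in RL's Theorem 5 has $\kappa^3$ in place of $\kappa$ and $n_0+\Delta_c$ in place of $r+\Delta_c$. It requires the spacing condition and a second proof.

### 4.3 Comparison with the Lower Bound

The next statement and its proof are RL's (Theorem 8 and Section G.1). The upper bounds do not use it. Section C writes out the argument so that the comparison is self-contained.

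**Proposition 5** (Lower bound). *Fix segment lengths $J_0,\dots,J_K$. For each segment, fix an axis-parallel cube of half-width $w$ inside the ball of radius $A_{\max}$. Let $c_w=10\sigma^2/(\mu w^2)$. For every learner, the supremum of $\mathbb E[\mathrm{Reg}_T]$ over coefficients in these cubes is at least*

$$\frac{\sigma^2r}{2}\sum_{k=0}^K\log\Big(1+\frac{J_k}{c_w}\Big).$$

Take $w=A_{\max}/(8\sqrt r)$ and alternate the centers between $\pm\frac12A_{\max}e_1$, so that all jumps are at least $\frac34A_{\max}$. With fixed $(r,\sigma,\mu,L,A_{\max})$ and $K=\Theta(\sqrt T)$ equally spaced changes, the lower bound is $\Omega(\sigma^2r\sqrt T\log T)$. For large $T$, Corollary 4 is within a factor $O(\kappa+LA_{\max}^2/\sigma^2)$ of it, and within $O(\kappa)$ when $\Delta_c=1$. This holds on RL's separated well-spaced class and on the class of all paths with $K$ changes.

**Conclusion and scope.** The regret of GLR-restarted least squares follows from a false-alarm bound and a telescoping sum. The proof gives no guarantee on detection delays, and Theorem 2 asserts none. We do not revisit RL's results on decaying steps, fixed windows or unknown subspaces.

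## A PROOF OF THEOREM 3: ARBITRARY CHANGE PATHS

**Roadmap.** Lemma 6 collects three classical facts. Step 1 rules out false alarms, and Step 2 is the telescoping argument. Step 3 compares the loss with the telescoped terms. Step 4 bounds the remaining cost once per run.

For deterministic $s,t$ with $t-s\ge r$, write

$$G_{s,t}=\sum_{i=s}^{t-1}z_iz_i^\top,\qquad q_{s,t}=z_t^\top G_{s,t}^{-1}z_t,\qquad \xi_{s,t}=\mathrm{OLS}_{s:t-1}(\varepsilon).$$

**Lemma 6** (Least-squares facts).

*(a) For an admissible triple, $Q_{s,\tau,t}(v)=\|Pv\|^2$, where $P$ is an orthogonal projector of rank $r$ determined by the covariates.*

*(b) (Brown et al., 1975.) For $t-s\ge r$,*

$$\mathrm{RSS}_{s:t}(v)-\mathrm{RSS}_{s:t-1}(v)=\frac{\big(v_t-z_t^\top\mathrm{OLS}_{s:t-1}(v)\big)^2}{1+q_{s,t}}.$$

*(c) (Hotelling, 1931.) For $n=t-s>r+3$,*

$$\mathbb E\,q_{s,t}=\frac r{n-r-1},\qquad \mathbb E\,q_{s,t}^2=\frac{r(r+2)}{(n-r-1)(n-r-3)}.$$

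*Proof.* (a) The response vectors on $[s,t]$ that one coefficient fits exactly form an $r$-dimensional space $V_0$. Allowing a separate coefficient on each side of the split gives a $2r$-dimensional space $V_1\supset V_0$. Then $Q_{s,\tau,t}(v)=\mathrm{dist}(v,V_0)^2-\mathrm{dist}(v,V_1)^2$, so $P$ is the projector onto $V_1\cap V_0^\perp$.

(b) Let $e=v_t-z_t^\top\mathrm{OLS}_{s:t-1}(v)$. The left side equals $\min_x\{x^\top G_{s,t}x+(e-z_t^\top x)^2\}$. The minimum is attained at $x=eG_{s,t}^{-1}z_t/(1+q_{s,t})$ and equals $e^2/(1+q_{s,t})$.

(c) Whitening leaves $q_{s,t}$ unchanged, so take $\Sigma=I$. By rotation invariance, $q_{s,t}$ has the law of $\|z_t\|^2(G_{s,t}^{-1})_{11}$. The reciprocal of $(G_{s,t}^{-1})_{11}$ is the squared distance from the first column of the $n\times r$ design to the span of the other columns. Hence $q_{s,t}$ is distributed as a ratio $\chi^2_r/\chi^2_{n-r+1}$ of independent variables, which has the stated moments. □

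*Proof of Theorem 3.*

**Step 1: no false alarms.** Let $\mathcal E$ be the event that $Q_{s,\tau,t}(\varepsilon)<2\sigma^2h_{\min}$ for every admissible triple. By Lemma 6(a), each $Q_{s,\tau,t}(\varepsilon)/\sigma^2$ is $\chi_r^2$. The tail bound $\Pr(\chi^2_r\ge r+2\sqrt{ru}+2u)\le e^{-u}$ (Laurent & Massart, 2000, Lemma 1) gives

$$\Pr(\mathcal E^c)\le T^3e^{-u}=\frac1{8T^2}.$$

If the coefficient is constant on $[s,t]$, then $Pf=0$ and $Q_{s,\tau,t}(y)=Q_{s,\tau,t}(\varepsilon)$. So on $\mathcal E$ every run that ends in a restart contains a change, and there are at most $K+1$ runs.

**Step 2: telescoping.** Define the noiseless increments

$$\delta_t=\mathrm{RSS}_{s_t:t}(f)-\mathrm{RSS}_{s_t:t-1}(f)\ge0 .$$

We claim that, on $\mathcal E$,

$$\sum_{t=1}^T(B\wedge2\kappa\delta_t)\le K\big[8\kappa\sigma^2(h+h_{\min})+B(\Delta_c+2r)\big].\tag{3}$$

If $s_t$ and $t$ lie in the same segment, then $\delta_t=0$. This covers the whole first segment. In the segment that begins at $\tau_k$, the remaining rounds, if any, form an interval $[\tau_k,\nu]$ with a common window start $s<\tau_k$. It suffices to bound the sum over this interval by the bracket in (3).

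If the interval has at most $\Delta_c+2r$ rounds, bound each term by $B$. Otherwise $\nu-\Delta_c\ge\tau_k+2r$. Pick a scan round $t\in[\nu-\Delta_c,\nu-1]$ and set $\tau=\tau_k+r$. The triple $(s,\tau,t)$ is admissible, and the learner did not restart at $t$ because $t<\nu$. Also $\mathrm{RSS}_{\tau:t}(f)=0$, since $[\tau,t]$ lies in one segment. Therefore

$$\begin{aligned}\sum_{i=\tau}^t\delta_i&=\mathrm{RSS}_{s:t}(f)-\mathrm{RSS}_{s:\tau-1}(f)=Q_{s,\tau,t}(f)\\&\le2Q_{s,\tau,t}(y)+2Q_{s,\tau,t}(\varepsilon)\le4\sigma^2(h+h_{\min}),\end{aligned}$$

where the first inequality uses $f=y-\varepsilon$ and Lemma 6(a). At most $r+\Delta_c$ rounds of $[\tau_k,\nu]$ lie outside $[\tau,t]$, and each contributes at most $B$. This proves (3).

**Step 3: from increments to loss.** For $s\le t$ define

$$\gamma_{s,t}=\begin{cases}B,&t-s<2m,\\ \big(B\wedge\kappa\|\xi_{s,t}\|_\Sigma^2\big)+2B\,\mathbf 1\{q_{s,t}>1\},&t-s\ge2m.\end{cases}$$

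We claim that at every round, whether or not $\mathcal E$ holds,

$$\ell_t\le\mathbb E\big[\,2(B\wedge2\kappa\delta_t)+\gamma_{s_t,t}\ \big|\ \mathcal F_{t-1}\big].\tag{4}$$

Condition on $\mathcal F_{t-1}$, which fixes $s=s_t$. If $t-s<2m$, then (4) follows from $\ell_t\le B$. Otherwise the unclipped error is $b+\xi_{s,t}$ with $b=\mathrm{OLS}_{s:t-1}(f)-a_t$, and both terms are $\mathcal F_{t-1}$-measurable. Clipping does not increase the Euclidean distance to $a_t$, so

$$\ell_t\le B\wedge\tfrac L2\|b+\xi_{s,t}\|^2\le\big(B\wedge\kappa\|b\|_\Sigma^2\big)+\big(B\wedge\kappa\|\xi_{s,t}\|_\Sigma^2\big).$$

Conditionally, $z_t^\top b$ has the law of $\|b\|_\Sigma\,g$ with $g\sim\mathcal N(0,1)$. For $x\ge0$ we have $B\wedge xg^2\ge(B\wedge x)(1\wedge g^2)$, and $\mathbb E(1\wedge g^2)=1-\sqrt{2/(\pi e)}>\frac12$. Hence

$$B\wedge\kappa\|b\|_\Sigma^2\le2\,\mathbb E\big[B\wedge\kappa(z_t^\top b)^2\ \big|\ \mathcal F_{t-1}\big].$$

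Lemma 6(b) with $v=f$ gives $(z_t^\top b)^2=(1+q_{s,t})\delta_t$, and so

$$B\wedge\kappa(z_t^\top b)^2\le(B\wedge2\kappa\delta_t)+B\,\mathbf 1\{q_{s,t}>1\}.$$

The last three displays prove (4).

**Step 4: the cost of a run.** For deterministic $s$, let $\Gamma_s=\sum_{t=s}^T\gamma_{s,t}$. We have

$$\mathbb E\|\xi_{s,t}\|^2_\Sigma=\sigma^2\,\mathbb E\operatorname{tr}(\Sigma G_{s,t}^{-1})=\sigma^2\,\mathbb E\,q_{s,t},\qquad \Pr(q_{s,t}>1)\le\mathbb E\,q_{s,t}^2 .$$

Apply Lemma 6(c) with $t-s=m+j$ for $j\ge m$. Since $m\ge r+3$,

$$\mathbb E\,\Gamma_s\le2Bm+\sum_{j=m}^{T-1}\Big(\frac{\kappa\sigma^2r}{j+1}+\frac{2Bm^2}{j(j+1)}\Big)\le4Bm+\kappa\sigma^2r\log\frac Tm .$$

Let $R_s$ be the event that one of the first $K+1$ runs starts at $s$. It belongs to $\mathcal F_{s-1}$, whereas $\Gamma_s$ depends only on $(z_i,\varepsilon_i)_{i\ge s}$, so the two are independent. Moreover $\sum_s\Pr(R_s)\le K+1$. On $\mathcal E$ there are no further runs, and all $\gamma_{s,t}$ are nonnegative. Thus

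$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t=1}^T\gamma_{s_t,t}\Big]\le\sum_{s=1}^T\Pr(R_s)\,\mathbb E\,\Gamma_s\le(K+1)\Big[4Bm+\kappa\sigma^2r\log\frac Tm\Big].\tag{5}$$

**Summation.** By (4),

$$\mathbb E[\mathrm{Reg}_T]\le\mathbb E\sum_{t=1}^T\big[2(B\wedge2\kappa\delta_t)+\gamma_{s_t,t}\big].$$

On $\mathcal E$, use (3) and (5). Every summand is at most $5B$, so $\mathcal E^c$ contributes at most $5BT/(8T^2)\le B$. This gives (2). □

## B PROOF OF THEOREM 2 AND COROLLARY 4: THE CONSTANTS

**Roadmap.** Both results follow from (2) by a choice of $m$.

*Proof of Corollary 4.* Take $m=r+3$ and use $h_{\min}\le h\le4c_hr\log T$. □

*Proof of Theorem 2.* We need the spacing condition only for its consequence $T\ge(K+1)n_0\ge200$. Put $H=\log\frac{eT}{(K+1)n_0}\ge1$ and $m=\lceil n_0/7\rceil$, so that $r+3\le m\le T$. Three estimates apply.

- Since $u\le6\log T$, we have $h_{\min}\le r+\frac32u\le10r\log T$. Hence $16(h+h_{\min})\le(64c_h+160)\,r\log T$.
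- Since $4+4r\le n_0/50$, we have $4m+4r\le(\frac47+\frac1{50})n_0\le\frac35n_0$.
- Since $7\le e^2$, we have $\log(T/m)\le2H+\log(K+1)$. Also $(K+1)\log(K+1)\le2K\log T$.

Substitute these into (2) and use $64c_h+162\le C_D/2$:

$$\mathbb E[\mathrm{Reg}_T]\le K\Big[\frac{C_D}2\kappa\sigma^2r\log T+2B\Delta_c\Big]+(K+1)\Big[\frac35Bn_0+2\kappa\sigma^2rH\Big]+B.\tag{6}$$

If $K\ge1$, then $\Delta_0\le2A_{\max}$, so

$$BD\ge\tfrac12L\Delta_0^2D\ge\tfrac12C_D\,\kappa\sigma^2r\log T .$$

The first term of (6) is therefore at most $2BK(D+\Delta_c)$, which also holds when $K=0$. Since $B=2LA_{\max}^2$, this gives (1). The order for $K=\Theta(\sqrt T)$ follows from $n_0,\Delta_c=O(r\log T)$ and $\rho_D\ge\frac14$. □

**Remark 7** (The per-jump form). RL's Theorem 5 also has a finer form. It charges a jump of size $\Delta_k$ the amount $(B\wedge81L\kappa^2\Delta_k^2)(D_k+\Delta_c)$, where $D_k$ is $D$ with $\Delta_k$ in place of $\Delta_0$. This charge is at least $\frac12L\Delta_k^2D_k\ge\frac12C_D\kappa\sigma^2r\log T$. So (6) implies that form too whenever $\Delta_c\le n_0/5$, because then $2B\Delta_c+\frac35Bn_0\le Bn_0$. The condition covers every allowed cadence if $r\le40$ or $T\le e^{40}$. We do not claim the per-jump form for larger cadences. Theorem 2 and Corollary 4 carry no such restriction.

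## C PROOF OF PROPOSITION 5: LOWER BOUND

**Roadmap.** We use RL's prior and write out the van Trees inequality (Gill & Levit, 1995).

*Proof.* Draw the segment coefficients independently. Each coordinate is offset from its cube's center by an independent variable with density $\frac{15}{16w}(1-x^2/w^2)^2$ on $[-w,w]$, whose Fisher information is $10/w^2$.

Consider a round $t$ that is preceded by $n$ rounds of its own segment. Let $a$ be that segment's coefficient and $\pi$ its prior density. The gradient in $a$ of the log joint density of the coefficients and past data is

$$S=\nabla\log\pi(a)+\sigma^{-2}\sum_{i=t-n}^{t-1}z_i\varepsilon_i .$$

Its terms are uncorrelated, so

$$\mathbb E\|S\|^2_{\Sigma^{-1}}\le\frac{10r}{\mu w^2}+\frac{nr}{\sigma^2}=\frac{r(n+c_w)}{\sigma^2}.$$

We may assume $\mathbb E\ell_t<\infty$. The prior vanishes on the boundary of the cube, so integration by parts in $a$ gives $\mathbb E[(\hat a_t-a)^\top S]=r$. Cauchy–Schwarz then yields $\mathbb E\ell_t\ge r\sigma^2/(2(n+c_w))$. Finally,

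$$\sum_{n=0}^{J_k-1}\frac1{n+c_w}\ge\log\Big(1+\frac{J_k}{c_w}\Big).$$

Sum over the segments. The supremum over coefficients is at least the average under the prior. □
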